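\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Jamming and non-Gibbs configurations beyond the rigidity transition in random $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how far a solution of random $K$-SAT on $N$ variables can be followed while clauses are added one at a time. An algorithm flips variables one by one, with unlimited computing power but no knowledge of future clauses, and it jams when more than $N/K$ clauses are violated. All results are for large $K$, where the rigidity threshold is $\alpha_r=2^K\ln K/K$ to leading order. In the first part we prove that every such algorithm jams before the density $(2+o(1))\alpha_r$, and before $(1+c+o(1))\alpha_r$ if it makes at most $K^cN/K$ flips. In the second part we construct, for every $c\in(0,1]$, an algorithm with that many flips which passes $\alpha_r$ by a constant factor, at least $1.029$ for $c=1$. It uses an exponential-time search to walk to a rare configuration with many free variables. Thus rigidity can be passed by a constant factor exactly when the number of flips per violated clause is allowed to grow as a power of $K$. The same results hold for NAE-SAT, the signed form of hypergraph bicoloring, with $\alpha_r$ halved.
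\end{abstract}

\maketitle

\section{Introduction and Motivations}

Random Constraint Satisfaction Problems (CSPs) become hard long before they become unsatisfiable. For large $K$, a random $K$-SAT formula with $N$ variables and $\alpha N$ clauses has solutions up to $\alpha_s\simeq 2^K\ln 2$ \cite{AP}, while the known efficient algorithms stop near $\alpha_r=2^K\ln K/K$. To leading order, $\alpha_r$ is also the density at which the typical solutions split into clusters and acquire frozen variables \cite{KMRSZ,AC,MR}.

A simple picture relates the two facts. One adds the clauses one after the other and repairs the current solution whenever a new clause is violated. When the variables freeze, no small repair exists and the procedure jams \cite{KK,Sem}. The weak point of this picture is that an algorithm need not hold a typical solution. Dall'Asta, Ramezanpour and Zecchina \cite{DRZ} observed numerically, in the bicoloring of $6$-uniform hypergraphs, that a message-passing algorithm works beyond the rigidity transition, and that it ends in rare unfrozen clusters of larger internal entropy. Such non-Gibbs solutions are predicted to exist up to about $\alpha_s/2$ \cite{BDSZ}. One may therefore hope that a well guided search could postpone jamming by a factor of order $K/\ln K$.

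Here we determine, at large $K$ and within a factor of two, how much can be gained in this way. We allow any amount of computation. We ask only that the algorithm does not see future clauses, and that it moves by single flips through configurations with few violated clauses. We prove that non-Gibbs configurations postpone jamming by a constant factor, that this factor is at most $2+o(1)$, and that any constant gain costs a power of $K$ in the number of flips.

Section \ref{known} recalls earlier work, and section \ref{def} defines the problem and states the results. The upper bounds are proved in section \ref{upper} and the algorithm is described in section \ref{algo}. Section \ref{concl} contains concluding remarks. The appendices give a second moment computation and the extension to NAE-SAT.

\section{Rearrangements, jamming and known results}\label{known}

The incremental procedure and its jamming point were introduced by Krzakala and Kurchan \cite{KK}. Semerjian \cite{Sem} related the freezing of uniformly sampled solutions to the divergence of their rearrangements. Recently Galanis, \v{S}tefankovi\v{c} and Zhang \cite{GSZ} proved that an annealing algorithm which adds the clauses in small batches samples solutions up to the reconstruction threshold, equal to $(1+o(1))\alpha_r$. Biases towards flexible solutions have been studied as a way to go further \cite{BILSZ,BDSZ}, but the gain in the clustering threshold computed in \cite{BS} affects only the third term of its large $K$ expansion.

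Two kinds of rigorous obstruction are known. All clusters contain frozen variables above a constant fraction of $\alpha_s$ \cite{ART}, which is larger than $\alpha_r$ by a factor of order $K/\ln K$. Low degree polynomials fail above $4.911\,\alpha_r$ \cite{BH}, but the proof needs the output to be stable under changes of the formula. This stability is not known for local searches that run for a long time, and their thresholds are seen to depend on the running time \cite{Ang}. We know of no earlier bound of order $\alpha_r$ for arbitrary incremental algorithms, and of no proof that one of them can pass $\alpha_r$ by a constant factor.

Our proofs borrow several ideas. Comparing the entropy of a family of configurations with the number of its restrictions to a clause is the method of Bresler and Huang \cite{BH}, which builds on \cite{Wein}. Independent copies of the future input were used against online algorithms in \cite{GKPX}. Repairs by safe variables come from Coja-Oghlan's algorithm \cite{Fix}, and the combination of a weak second moment bound with concentration is due to Frieze \cite{Frieze}.

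\section{Definition of the problem and main results}\label{def}

A clause has $K$ slots, each filled with an independent uniform literal, and is violated if all of them are false. Clauses arrive as a Poisson process, $N$ per unit of $\alpha$. We write
\begin{equation}
\ell=\ln K,\qquad n=N/K,\qquad \alpha_r=2^K\ell/K,\qquad \kappa=\alpha/\alpha_r,
\end{equation}
and use $\kappa$ as the time. At time $\kappa$ a fixed configuration violates a Poisson number of clauses with mean $\kappa\ell n$. We let $N\to\infty$ at fixed $K$, and ``w.h.p.'' refers to this limit. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$ unless they contain $N$. Rounding to integers is omitted.

A configuration is {\em admissible} if it violates at most $n$ of the clauses present. A {\em cluster} is a connected component of the admissible configurations under single flips. An {\em incremental algorithm} starts from a fixed configuration. At any time it may flip variables one by one, as a function of the past arrivals and of its own random choices. It {\em jams} as soon as its configuration is not admissible, and it {\em reaches} $\kappa$ if it has not jammed by then.

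\begin{theorem}\label{jam}
Let $\epsilon>0$ and $0\le c\le1$, and let $K$ be large enough. For any incremental algorithm, with probability $1-e^{-\Omega(N)}$:

(a) it jams before $\kappa=2+\epsilon$;

(b) it jams or makes more than $K^cn$ flips before $\kappa=1+c+\epsilon$.
\end{theorem}

The theorem also applies to algorithms that jump from one exact solution to the next. There is a $\delta=\delta(K)>0$ such that, w.h.p., any $\delta N$ variables occur in fewer than $n/2$ clauses at these densities. A jump of at most this size can be split into admissible flips. Hence an algorithm which keeps a solution up to $(2+\epsilon)\alpha_r$, without seeing future clauses, must at some point change more than $\delta N$ variables at once.

Theorem \ref{jam} follows from a bound on the configurations from which one can go on. Let $\Phi_0$ be the formula at time $1+\epsilon$. Call $x$ {\em viable} if some incremental algorithm, placed at $x$ at that time, reaches $1+c+3\epsilon$ with probability larger than $\exp(-N/K^4)$, given $\Phi_0$. Here the number of flips is not limited.

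\begin{theorem}\label{rare}
Let $0<\epsilon\le1$ and $0\le c\le1$, and let $K$ be large enough. For large $N$, each fixed configuration is viable with probability at most $\exp(-K^c\ell^2n)$.
\end{theorem}

For comparison, w.h.p.\ a fraction $\exp(-O(\ell)n)$ of all configurations are solutions \cite{AC}. Already for $c=0$, a uniformly chosen solution is therefore not viable.

In the other direction, define
\begin{equation}
g(c)=\frac1{12}\max_{q\ge1}\Big(\frac cq-\tau_q\Big),\qquad \tau_q=\sum_{i\ge q}\frac{2^{-i}}{i!}.
\end{equation}
The choice $q=1$ gives $g(1)\ge(2-\sqrt e)/12>0.029$. The choice $q=\lceil2\log_2(4/c)\rceil$ gives $g(c)\ge c/(24q)$.

\begin{theorem}\label{cross}
Let $\epsilon>0$ and $0<c\le1$, and let $K$ be large enough. There is an incremental algorithm, of exponential running time, which w.h.p.\ reaches $\kappa=1+g(c)-\epsilon$ with at most $K^cn$ flips in total and at most one flip per arrival.
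\end{theorem}

Whatever the algorithm does, about $\kappa\ell n$ clauses are violated when they arrive. A budget of $K^cn$ flips thus means $K^{c-o(1)}$ flips per violated clause. For small $c$, the gains in Theorems \ref{jam} and \ref{cross} differ by a factor of order at most $\ln(1/c)$.

The greedy first stage of our algorithm reaches $1-\epsilon$ with $\ell n$ flips. So for every budget between $\ell n$ and $K^{o(1)}n$, the optimal jamming density is $(1+o(1))\alpha_r$.

\section{Jamming: a large deviation bound}\label{upper}

We cut time into three intervals, of lengths $1+\epsilon$, $c+\epsilon$ and $\epsilon$. The first confines the algorithm to a few small balls. The second leaves it in a cluster of small entropy, and the third removes this cluster. Throughout the section $x$ is a fixed configuration and
\begin{equation}
\rho=\epsilon/4,\qquad r=5\ln\ell,\qquad R=\lceil K^c\rceil .
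\end{equation}

\subsection{Volumes and chains}

We measure Hamming distances in units of $n$. A ball of radius $s$ contains at most
\begin{equation}\label{ball}
\exp[(s\ell+1)n]
\end{equation}
configurations. For a set $F$ of configurations, let $\vol(F)$ be the mean number of different restrictions of its members to $K$ independent uniform variables. Two configurations at distance $s$ have the same restriction with probability at most $e^{-s}$.

Among the clauses of a time interval of length $\kappa\le2$, the number violated by some member of $F$ is Poisson with mean $\kappa\ell\,\vol(F)\,n$. If all members are admissible, this number is at most $|F|n$. The Chernoff bound with parameter $\sqrt\ell$ shows that this has probability at most
\begin{equation}\label{cost}
\exp\{-[\kappa\ell\,\vol(F)-o(\ell)|F|]\,n\}.
\end{equation}

For a sequence $x_0,\dots,x_m$, let the {\em block} $B_j$ be the set of variables on which $x_j$ differs from $x_0$ while $x_1,\dots,x_{j-1}$ do not. The sequence is a {\em chain} of length $m$ if:
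\begin{itemize}
\item each $x_j$ with $j\ge1$ is within distance $r$ of an earlier member;
\item each block has at most $\rho n$ variables;
\item its volume is at least $(1-\rho)\rho m$.
\end{itemize}
We always take $m\le\ell^4$. Given the earlier members and $B_j$, the configuration $x_j$ is determined by an earlier member and by at most $rn$ variables of the earlier blocks. The number of possibilities is then at most
\begin{equation}\label{record}
m\,(e\ell^4)^{rn}=e^{o(\ell)n}.
\end{equation}

\begin{lemma}\label{chain}
Let $\mathcal C$ be connected under single flips, let $x_0\in\mathcal C$ and let $m\le\ell^4$. Suppose that $|\mathcal C|>e^{2\rho\ell n}$, or that $\mathcal C$ has a point at distance at least $mr$ from $x_0$. Then $\mathcal C$ contains a chain of length $m$ starting at $x_0$.
\end{lemma}

\begin{proof}
Given $x_0,\dots,x_{j-1}$, let $\mathcal N$ be the set of configurations which are at distance less than $r$ from one of them and differ from $x_0$ in fewer than $\rho n$ variables outside $B_1\cup\dots\cup B_{j-1}$. By Eqs.~\ref{ball} and \ref{record}, $|\mathcal N|\le\exp[(\rho\ell+o(\ell))n]$. All points of $\mathcal N$ are at distance less than $mr$ from $x_0$. Under either hypothesis we can therefore choose $x_j\in\mathcal C\setminus\mathcal N$ adjacent to a point of $\mathcal N$. It satisfies the first two conditions.

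There are two cases. If $|B_j|=\rho n$, the restriction of $x_j$ is new whenever one of the $K$ variables lies in $B_j$. This has probability at least $1-e^{-\rho}$. Otherwise $x_j$ is at distance at least $r$ from all earlier members, and its restriction is new with probability at least $1-me^{-r}\ge1-1/\ell$. In both cases the volume grows by more than $(1-\rho)\rho$.
\end{proof}

\subsection{The first interval}

Let $\mathcal C_0$ be the cluster of $x$ in $\Phi_0$, taken to be empty if $x$ is not admissible.

\begin{lemma}\label{cover}
Except with probability $\exp(-\epsilon^2R\ell^3n/10)$, the cluster $\mathcal C_0$ is covered by $R$ balls of radius $\ell^3$ whose centers are within distance $R\ell^3$ of $x$.
\end{lemma}

\begin{proof}
Take $m=\ell^2$. We try to build $R$ chains of length $m$ in $\mathcal C_0$. The first starts at $x$. If it does not exist, Lemma \ref{chain} shows that one ball is enough.

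Let $F$ be the union of the chains built so far, and suppose that $\mathcal C_0$ has a point at distance at least $mr+3\ell$ from $F$. Take a path in $\mathcal C_0$ from $x$ to this point, and keep the part which begins at its last point at distance $3\ell$ from $F$. Lemma \ref{chain}, applied to this part, gives a chain which starts at distance $3\ell$ from $F$ and never comes closer. If the construction stops before $R$ chains are built, $\mathcal C_0$ lies within distance $2mr+3\ell\le\ell^3$ of their starting points, and we have the required cover.

It remains to bound the probability that $R$ such chains exist. Each starting point after the first has at most $\exp[(3\ell^2+2)n]$ choices. By Eqs.~\ref{ball} and \ref{record}, the number of families is at most $\exp[Rm(\rho\ell+o(\ell))n]$. Coincidences between different chains reduce the total volume by at most $R^2(m+1)^2e^{-3\ell}\le1$. By Eq.~\ref{cost}, the expected number of admissible families is at most
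\begin{equation}
\exp\{Rm\rho\ell n\,[1-(1+\epsilon)(1-\rho)+o(1)]\}.
\end{equation}
The bracket is at most $-\epsilon/2+o(1)$, which proves the lemma.
\end{proof}

\subsection{The second interval}

Let $\Phi_1$ be the set of clauses of the second interval. Call a cluster of $\Phi_0\wedge\Phi_1$ {\em large} if it has more than $e^{2\rho\ell n}$ points. Let $p$ be the probability, given $\Phi_0$, that $\mathcal C_0$ contains a large cluster. Let $\mathcal A$ be the event that the cover of Lemma \ref{cover} exists.

\begin{lemma}\label{second}
$\E[1_{\mathcal A}\,p^{R^2}]\le\exp(-\epsilon^2R\ell^5n/10)$.
\end{lemma}

\begin{proof}
Draw $R^2$ independent copies of $\Phi_1$. The left side is the probability that $\mathcal A$ holds and that each copy has a large cluster inside $\mathcal C_0$. In that case $R$ of these clusters meet the same ball. By Lemma \ref{chain}, each of them contains a chain of length $m=\ell^4$ starting in that ball. We bound the expected number of such families.

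The choice of the $R$ copies contributes a factor independent of $N$. The first starting point is within $(R+1)\ell^3$ of $x$, and the others are within $2\ell^3$ of the first. Together they have $\exp[o(\ell)Rmn]$ choices.

List the starting points first, and then the remaining members, chain by chain. Let $W$ be the set of variables on which the configurations listed so far do not all agree. At every stage $|W|\le K^c\ell^5n$. Suppose that the next member has block $B$ in its own chain, with $|B\setminus W|=fn$. There are at most $\exp[(f\ell+1)n]$ choices for $B\setminus W$, and at most $\exp[(c\rho\ell+o(\ell))n]$ for $B\cap W$. Fix all the values of $f$, which can be done in polynomially many ways in $N$. By Eq.~\ref{record}, the number of families is then at most
\begin{equation}\label{count2}
\exp\Big\{\ell n\Big[\sum f+Rm\,(c\rho+o(1))\Big]\Big\}.
\end{equation}

On $B\setminus W$ the new member differs from every configuration listed before it. It therefore adds at least $1-e^{-f}\ge(1-\rho)f$ to the volume of the whole family. We apply Eq.~\ref{cost} to $\Phi_0$ with the whole family, and to each copy of $\Phi_1$ with its own chain. These formulas are independent, so the probability of a family is at most
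\begin{equation}\label{prob2}
\exp\Big\{-\ell n\Big[(1+\epsilon)(1-\rho)\sum f+Rm\,\big((c+\epsilon)(1-\rho)\rho-o(1)\big)\Big]\Big\}.
\end{equation}
Since $(1+\epsilon)(1-\rho)\ge1$ and $(c+\epsilon)(1-\rho)\ge c+\epsilon/2$, the product of Eqs.~\ref{count2} and \ref{prob2} gives the claim.
\end{proof}

\subsection{The third interval}

\begin{proof}[Proof of Theorem \ref{rare}]
By Lemmas \ref{cover} and \ref{second} and Markov's inequality, $p\le e^{-n/R^2}$ except with probability $\exp(-K^c\ell^2n)$. Suppose that this bound on $p$ holds, and place an algorithm at $x$.

Until it jams, the algorithm stays in $\mathcal C_0$. Except with probability $p$, at the end of the second interval it has either jammed or is in a cluster $\mathcal C_1$ with at most $e^{\epsilon\ell n/2}$ points. It then stays in $\mathcal C_1$, and this set is independent of the clauses of the third interval. By Eq.~\ref{cost}, some point of $\mathcal C_1$ is still admissible at the end with probability at most $\exp[-(\epsilon/2-o(1))\ell n]$. The total probability of success is below $\exp(-N/K^4)$, so $x$ is not viable.
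\end{proof}

\begin{proof}[Proof of Theorem \ref{jam}]
By Eq.~\ref{ball}, at most $\exp[(K^c\ell+1)n]$ configurations are within $K^cn$ flips of the start. By Theorem \ref{rare}, none of them is viable, except with exponentially small probability. Replacing $\epsilon$ by $\min(\epsilon,1)/3$ gives (b). For $c=1$ these are all the configurations, which gives (a).
\end{proof}

\section{An algorithm beyond the rigidity transition}\label{algo}

The algorithm has three stages. It first follows the formula greedily up to time $\kappa_0=1-\epsilon$, where $\epsilon$ is small. It then walks to a configuration at which the existing clauses leave a reserve of variables almost unconstrained. Finally it uses the reserve to absorb new clauses.

Since $g(c)$ is continuous we may assume $c<1$. Fix $0<g<g(c)$, and choose an integer $q$ and a number $a$ with
\begin{equation}\label{param}
\tau_q+12g<a<c/q .
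\end{equation}
It is enough to show that the algorithm reaches $\kappa_0+g$.

We identify a configuration with the set of variables on which it differs from the start. Split the variables into $V_1$, $V_2$ and the reserve $V_3$, with $|V_3|=K^an$ and $|V_1|,|V_2|\ge N/3$. Clauses arriving before $\kappa_0$ are called {\em old}. We sort them into three independent classes, according to the slots that are true in the starting configuration:
\begin{itemize}
\item class 1 if all these slots hold variables of $V_1$;
\item class 3 if more than $q$ of them hold variables of $V_3$;
\item class 2 otherwise.
\end{itemize}

\subsection{Below the rigidity transition}

A variable $v$ is {\em free} at $x$ if no clause satisfied by $x$ has all its true slots on $v$. Flipping a free variable violates no new clause.

\begin{lemma}\label{greedy}
W.h.p.\ the following holds for every $x\subset V_1$ with $|x|\le2\ell^2n$. At time $\kappa_0$, at least $K^{\epsilon/2}n$ variables of $V_1\setminus x$ are free at $x$. If $x$ violates $n/10$ or more old clauses, one of these variables occurs in one of the first $n/10$ of them.
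\end{lemma}

\begin{proof}
Fix $x$. Different variables are free independently, each with a probability that tends to $K^{-1+\epsilon}$ as $N\to\infty$. By the Chernoff bound, the first claim fails with probability at most $\exp(-K^{\epsilon/2}n)$. The $N/10$ slots of the first $n/10$ violated clauses hold uniform variables, independent of the free set. They all miss a given set of $K^{\epsilon/2}n$ variables with probability at most $\exp(-K^{\epsilon/2}n/10)$. There are at most $\exp(3\ell^3n)$ choices of $x$.
\end{proof}

The rule of the first stage is the following.
\begin{itemize}
\item Whenever $n/10$ clauses are violated, flip a free variable of $V_1$ which has not been flipped before and occurs in a violated clause.
\end{itemize}
Each flip lowers the number of violated clauses. The number of clauses violated on arrival is Poisson with mean $\kappa_0\ell n$. So w.h.p.\ the rule makes at most $\ell n$ flips, and by Lemma \ref{greedy} it can always be applied.

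At time $\kappa_0$, let $\mathcal R$ be the set of configurations obtained from the current one by $\ell^2n$ further flips, each of a free and previously unflipped variable of $V_1$. By Lemma \ref{greedy},
\begin{equation}\label{spread}
|\mathcal R|\ge\frac{(K^{\epsilon/2}n)^{\ell^2n}}{(\ell^2n)!}\ge\exp(\epsilon\ell^3n/3).
\end{equation}
The first stage and the set $\mathcal R$ depend only on the clauses of class 1.

\subsection{Walking to a non-Gibbs configuration}

Let $T=K^cn/2$. A {\em route} $\omega$ consists of a point $y\in\mathcal R$ and distinct variables $v_1,\dots,v_T\in V_2$. It visits the configurations $x_t=y\cup\{v_1,\dots,v_t\}$. We attach to it a set $\Gamma(\omega)=\Gamma_1(\omega)\cup\Gamma_2(\omega)$ of possible clauses:
\begin{itemize}
\item $\Gamma_1$ contains those outside class 1 which are violated by some $x_t$;
\item $\Gamma_2$ contains those which have between $1$ and $q$ true slots at $x_T$, all of them in $V_3$.
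\end{itemize}
Both sets lie in class 2.

\begin{lemma}\label{route}
Condition on the clauses of class 1 and assume Eq.~\ref{spread}. W.h.p.\ there is a route $\omega$ such that at most $n/25$ old clauses belong to $\Gamma(\omega)$.
\end{lemma}

The proof is in appendix \ref{appA}. The second stage is the following.
\begin{itemize}
\item At time $\kappa_0$, find the first such route by exhaustive search. Go to $y$ by free flips and follow the route to its endpoint $z=x_T$.
\end{itemize}
A clause of class 1 satisfied by $y$ remains satisfied when variables outside $V_1$ are flipped. So at most $n/10+n/25$ clauses are violated along the way.

At $z$, all but $n/25$ of the $K^an$ reserve variables are free. Moreover, $z$ is independent of class 3 and of all later clauses, and we condition on it from now on.

\subsection{Beyond the rigidity transition}

In the last stage the configuration is $z\cup D$ with $D\subset V_3$. It can violate only clauses whose slots outside $V_3$ are all false at $z$. Among these, the old clauses with at most $q$ true slots are violated by $z$ or belong to $\Gamma_2$. There are at most $n/10+n/25$ of them, and we ignore them. The others are called {\em active}.

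For an active clause, let $A\subset V_3$ be the set of variables in its true slots at $z$. The clause can be violated only if $A\subset D$. If $A=\emptyset$ we call it a {\em target}. A target is satisfied as soon as it contains a variable of $D$. All targets are new clauses, and w.h.p.\ at most $u_0n$ of them arrive by time $\kappa_0+g$, where $u_0=1.01g\ell$. A variable $v\in V_3\setminus D$ is {\em safe} for $D$ if no active clause present has $v\in A\subset D\cup\{v\}$.

Flipping one variable for each target would make $D$ too large. We replace the whole flipped set at regular times instead. Cut the interval $[\kappa_0,\kappa_0+g]$ into batches of length $1/(100\ell)$. During a batch the configuration is $z\cup S$, with $S=\emptyset$ in the first one. At the end of each batch we do the following.
\begin{itemize}
\item Start with $S'=\emptyset$.
\item Let $un$ be the number of targets present which contain no variable of $S'$. While $u\ge1/20$, choose a variable which is safe for $S\cup S'$ and fills at least $8\sqrt{uu_0}$ slots of these targets. Flip it and add it to $S'$.
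\item Flip back the variables of $S$, and set $S=S'$.
\end{itemize}

\begin{lemma}\label{swap}
W.h.p.\ the required variable always exists, and $|S'|\le n/4$ at the end of every batch.
\end{lemma}

\begin{proof}
Fix a batch and sets $S,S'\subset V_3$ of size at most $n/4$. Consider a variable $v\in V_3\setminus(S\cup S')$. The clauses with $i+1$ true slots which make $v$ unsafe arrive at a rate of at most $\ell\,2^{-i}/i!$, up to terms that vanish as $N\to\infty$. Old clauses contribute only for $i\ge q$. So $v$ is safe with probability at least $\exp[-(\tau_q+\sqrt e\,g+o(1))\ell]$. These events are independent of each other and of the targets.

Condition on a value $u\in[1/20,u_0]$. The $uN$ slots of the remaining targets hold independent uniform variables outside $S'$. At the price of a factor $N$ in the probability, we may replace the occupation numbers by independent Poisson variables of mean $uN/(N-|S'|)$. Put $u=s^2u_0$ and $j=\lceil8su_0\rceil$. By Stirling's formula, minus the logarithm of the probability that an occupation number equals $j$ is at most
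\begin{equation}
u_0\Big[s^2+8s\ln\frac8{es}\Big]+o(\ell)\le9.64\,u_0+o(\ell),
\end{equation}
because the bracket increases on $(0,1]$.

Now $\sqrt e+1.01\times9.64<12$. Hence no suitable variable exists with probability at most $N\exp(-K^{a-\tau_q-12g}n/2)$. By Eq.~\ref{param}, this allows a union bound over the batches and over the $e^{O(\ell)n}$ pairs $(S,S')$.

Each step lowers $u$ by at least $8\sqrt{uu_0}/n$, and so lowers $\sqrt u$ by at least $4\sqrt{u_0}/n$. The only exceptions come from targets with a repeated variable, and w.h.p.\ there are at most $\ln N$ of those. The process stops below $u=1/20$, so it takes fewer than $n/4$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cross}]
We count the active clauses violated during a batch and during the replacement that ends it. At these times $D\subset S\cup S'$, and $D$ contains either $S$ or the completed set $S'$.

A violated active clause has $A\subset S\cup S'$. If $A$ met $S'$, the last variable of $A$ added to $S'$ would not have been safe. Hence $A\subset S$.

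The active clauses of the current batch with $A\subset S$ are Poisson in number, with mean at most $e^{1/4}n/100$, since $S$ was chosen before they arrived. W.h.p.\ there are at most $n/20$ of them. An earlier active clause with $A\subset S$ must be a target, by the safety of the steps which built $S$. At most $n/20$ earlier targets contain no variable of $D$. With the ignored clauses, fewer than $n/4$ clauses are violated at any time.

The three stages make $T+O(\ell^2)n\le K^cn$ flips. To make at most one flip per arrival, put the flips in a queue. The delayed algorithm is then always at a configuration which the original one occupied at most $N$ arrivals earlier. That configuration was chosen independently of these arrivals, and each of them is violated with probability $2^{-K}$. A Chernoff bound and a union bound over the $O(N)$ steps show that w.h.p.\ the delay adds at most $n/4$ violated clauses.
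\end{proof}

\section{Conclusion}\label{concl}

At large $K$, the largest density up to which a near-solution can be followed lies between $1.029\,\alpha_r$ and $(2+o(1))\alpha_r$. With $K^{o(1)}$ flips per violated clause it equals $(1+o(1))\alpha_r$. The mechanism proposed in \cite{DRZ}, in which rare flexible configurations carry a search past rigidity, thus survives at leading order in $K$. It cannot bring an incremental search close to the satisfiability threshold.

Several questions remain open. We have not determined the optimal constant, and did not try to optimize the lower one. The algorithm of Theorem \ref{cross} uses the tolerance of $N/K$ violated clauses, and we have not shown that it can keep exact solutions. Its search for a route takes exponential time, so it gives no efficient solver beyond $\alpha_r$. Finally, our proofs use independent constraints with random signs, and do not cover the unsigned regular hypergraphs of \cite{DRZ}.

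\appendix

\section{Existence of a route}\label{appA}

We prove Lemma \ref{route}. Let $\nu$ be the intensity measure of the old clauses, and put
\begin{equation}
\lambda=\kappa_0\ell+1,\qquad w=40\ell n,\qquad \Lambda=2\ell K^{aq}n .
\end{equation}
By Eq.~\ref{param}, $\Lambda/T=o(1)$.

A clause of $\Gamma_1$ is satisfied by $y$. So for some $t$ it has all its true slots on $v_t$ at $x_{t-1}$ and is violated by $x_t$. We say that it belongs to step $t$. The clauses of one step have measure at most $\lambda$. Also $\nu(\Gamma_2)\le\ell n\sum_{j=1}^qK^{aj}/j!\le\Lambda$. Thus $\nu(\Gamma(\omega))\le N$ for every route.

Let $Z$ be the average over routes of $e^{\nu(\Gamma(\omega))}$ times the indicator that $\Gamma(\omega)$ contains no old clause. Then
\begin{equation}
\E Z=1,\qquad \E Z^2=\E_{\omega,\omega'}\,e^{\nu(\Gamma(\omega)\cap\Gamma(\omega'))},
\end{equation}
where $\omega$ and $\omega'$ are independent uniform routes.

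\subsection{The overlap of two routes}

Call two configurations {\em close} if they differ in at most $w$ variables. Extend $\omega'$ by $w$ further random variables of $V_2$, distinct from the earlier ones, and put
\begin{equation}
S_t=\{v_1,\dots,v_t\},\qquad S'_t=\{v'_1,\dots,v'_t\},\qquad W_t=|S_t\setminus S'_{t+w}| .
\end{equation}
Step $t$ is a {\em hit} if $W_{t-1}\le w+1$ and $v_t\in S'_{t+w}$. Let $H_t$ be the number of hits up to step $t$.

The sets $\Gamma_1$ of one route and $\Gamma_2$ of another are disjoint. Suppose that a clause of step $t$ is violated by $x'_s$. Then $v_t\in S'_s$, and the clause contains no variable on which $x_t$ and $x'_s$ differ. If $x_t$ and $x'_s$ are close, then $s\le t+w$ and $W_t\le w$, so step $t$ is a hit.

For the other values of $s$, cut $[0,T]$ into at most $K$ intervals of $n$ steps. If an interval contains such a value, there are $w-n$ variables on which $x_t$ differs from every $x'_s$ of the interval. The clauses of step $t$ which avoid these variables have measure at most $\lambda K^{-19}$. In the same way, $\Gamma_2(\omega)\cap\Gamma_2(\omega')$ has measure at most $\Lambda K^{-19}$ unless the endpoints are close. If they are close, then $W_T\le w$.

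No two points of the routes are close unless $y$ and $y'$ are. Altogether,
\begin{equation}\label{overlap}
\nu(\Gamma(\omega)\cap\Gamma(\omega'))\le K^{-9}n+1_{\{y,y'\ \mathrm{close}\}}\big(\lambda H_T+\Lambda\,1_{\{W_T\le w\}}\big).
\end{equation}

Reveal $v'_1,\dots,v'_w$ first, and at step $t$ reveal $v'_{t+w}$ and then $v_t$. We have
\begin{equation}
W_t-W_{t-1}=1-1_{\{v'_{t+w}\in S_{t-1}\}}-1_{\{v_t\in S'_{t+w}\}} .
\end{equation}
Each of the two coincidences has conditional probability $O(K^{c-1})$. When $W_{t-1}\le w+1$, the set $S'_{t+w}\setminus S_{t-1}$ has at most $2w+2$ elements, so a hit has conditional probability $O(\ell/K)$. Since $e^\lambda=eK^{1-\epsilon}$, each step multiplies the mean of $e^{\lambda H_t-W_t}$ by at most $e^{-1}+o(1)\le1/2$. Therefore
\begin{equation}\label{super}
\E\big[e^{\lambda H_t}1_{\{W_t\le w+1\}}\big]\le e^{w+1}2^{-t}.
\end{equation}

At a hit, $W_t\le w+1$. Summing Eq.~\ref{super} over the time of the last hit gives $\E e^{\lambda H_T}\le1+e^{w+1}$. The event $W_T\le w$, with its extra factor $e^\Lambda$, contributes at most $e^{\Lambda+w+1}2^{-T}\le1$. The points $y,y'$ are independent of the variables $v_t,v'_t$. By Eqs.~\ref{ball} and \ref{spread}, they are close with probability at most $e^{-2w}$. Eq.~\ref{overlap} now gives $\E Z^2\le2\exp(K^{-9}n)$, and so
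\begin{equation}\label{weak}
\Pb(Z>0)\ge\tfrac12\exp(-K^{-9}n).
\end{equation}

\subsection{Concentration}

We use the following inequality of Wu \cite{Wu}. Let $Y$ be an integrable function of a Poisson process with intensity $\nu$, and let $D_CY$ be its change when the point $C$ is added. If $|D_CY|\le1$ and $\int|D_CY|^2d\nu(C)\le\sigma^2$ always hold, then for $s>0$
\begin{equation}
\Pb(|Y-\E Y|>s)\le2\exp\Big[-\frac s2\ln\Big(1+\frac s{\sigma^2}\Big)\Big].
\end{equation}

Let $Y$ be the minimum over routes of the number of old clauses in $\Gamma(\omega)$, and fix a minimizing route. Adding a clause raises $Y$ by at most one, and leaves it unchanged unless the clause belongs to the set $\Gamma$ of this route. We may thus take $\sigma^2=N$.

For $s=n/50$ the right side is at most $2\exp(-10^{-4}n/K)$. By Eq.~\ref{weak} this is smaller than $\Pb(Y=0)$. Hence $\E Y\le n/50$, and w.h.p.\ $Y\le n/25$. This proves Lemma \ref{route}.

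\section{The case of NAE-SAT}\label{appB}

An NAE constraint is a random clause together with the clause of opposite literals. With $\alpha_r=2^{K-1}\ell/K$, a fixed configuration again violates $\kappa\ell n$ constraints on average. Theorems \ref{jam}--\ref{cross} hold with this normalization.

In section \ref{upper}, the volume must count restrictions up to a global flip. Two configurations at distance at most $K/2$ have opposite restrictions with probability at most $2^{-K}$. The families in Lemmas \ref{chain} and \ref{second} have diameter at most $\ell^5$ and at most $K^2$ members, so their volume bounds change by $o(1)$. In Lemma \ref{cover} we measure distances from the union of $F$ and its global flip. This gives $2R$ balls, with centers within $R\ell^3$ of $x$ or of its global flip. We then use $2R^2$ copies in Lemma \ref{second}. The rest of the section is unchanged.

For Theorem \ref{cross}, take from each constraint the clause with fewer than $K/2$ true slots in the starting configuration, if there is one. These clauses form the Poisson process of $K$-SAT at the same $\kappa$, restricted to clauses of this kind. The algorithm generates the rest of the $K$-SAT process itself and runs the three stages as before.

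Each clause left out has at least $K/2$ true slots at the start. A given configuration within $K^cn$ flips of the start violates on average at most $\ell n\,2^{K+1}K^{-(1-c)K/2}$ of them. It violates $n/10$ or more with probability $\exp[-\Omega(K\ell)n]$, which allows a union bound over all $2^N$ configurations. These clauses therefore add at most $n/10$ violations. The flips are then queued as before, one for each arriving constraint.

\end{document}
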